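# Many Coins, Few Rounds: Distributed Noise Generation with Constant Amortized Overhead over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to generate shares of $n$ independent coins, each with its own arbitrary public bias, with statistical error $n2^{-d}$. Over a prime field of size $q\ge\log\log d$, the protocol takes a constant number of rounds and $O(n)+d^{O(1)}$ secure operations: multiplications, random sharings and reconstructions. Local computation is not counted. Over any prime field, including GF(2), the bounds hold with an extra factor of $\log^* d$. To our knowledge, the best earlier amortized cost is $O(\log d)$ per coin, by a sequential method for coins of a common bias.

Under the same conditions we generate discrete exponential, discrete Gaussian and Binomial noise. Each sample may have its own scale $s$, and it costs $O(\log(2+s))$ operations, with one additive $d^{O(1)}$ for the batch. Apart from that term, the cost is optimal up to a constant factor in this model when the field is sufficiently large and every noise value has probability below $2/3$.

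## 1 Introduction

A statistical database can protect individuals by adding noise to its answers [8]. Dwork, Kenthapadi, McSherry, Mironov and Naor [7] showed how the data holders can generate this noise themselves, in secret shares, even if fewer than a third of them are Byzantine. They obtain Binomial noise by adding unbiased coins, at a cost linear in the number of coins. They obtain exponential noise from biased coins, for which they give shallow circuits. For $n$ coins at $d$ bits of precision these circuits use few random bits, but they have at least $nd$ gates, and their depth grows with $d$.

Later work has reduced the rounds or the cost. Comparing $d$ random bits with the bias takes constant rounds and $O(d)$ multiplications [6], and Eriguchi et al. [9] give constant-round protocols for finite-range exponential noise. Champion, shelat and Ullman [5] use oblivious stacks to flip coins of a common bias with $O(\log d)$ gates apiece, the lowest published cost we know of. Their circuit is sequential. Garbling makes it constant-round, at the price of a cryptographic assumption and a factor of the key length. There are also protocols for discrete Gaussian noise [26], protocols based on tables [13, 22], and a recent parallel implementation of coin-based sampling [14]. Constant-depth circuits suffice for fixed dyadic biases, but not for others [18].

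We remove the dependence on $d$ from the rounds and the amortized cost at the same time, and we allow all the biases to differ. Let the shares be over GF($q$), with $q$ prime, and put
$$r=1+\log^*d-\log^*\min(q,d). \tag{1}$$
Then $r\le3$ whenever $q\ge\log\log d$, and $r\le\log^*d$ always. In $O(r)$ rounds and with error $n2^{-d}$, we generate

- $n$ coins of arbitrary public biases, with $O(rn)+d^{O(1)}$ operations;
- $n$ exponential, Gaussian or Binomial samples of arbitrary public scales $s_i$, with $O\big(r\sum_i\log(2+s_i)\big)+d^{O(1)}$ operations.

Both statements follow from one theorem about samplers that usually halt early. No Boolean circuit of fan-in two achieves constant depth, or constant size per coin, for general biases (Section 5). Our protocol relies on two things that secret sharing offers: linear maps need no interaction, and masked values can be opened.

**Structure of the Protocol**

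1. **Prepare Masks:** Generate unbiased bits and random invertible matrices in shares.
2. **Sample Small Blocks:** Let each small block of samplers read a short common tape. Secretly flag the blocks that read too much.
3. **Gather:** In each group of blocks, move the few flagged blocks into a small number of slots.
4. **Continue and Scatter:** Give the samplers in the slots more bits, and return the results to their blocks.
5. **Repeat:** Treat each group as a block and return to Step 3. After $O(r)$ levels a flag is very unlikely to remain.

Most of the technical work goes into Steps 2 and 3. Linear sketches of sparse hidden vectors are familiar from ciphertext compression [11, 16]. We decode such a sketch in shares, in constant rounds, by a variant of the matrix pencil method [19]. A sketch of the *public* parameters of the flagged samplers is linear in the flags, and this is why different biases are affordable. Step 2 uses the known device of storing a truth table in a pattern of quadratic residues [10, 24, 27]. We combine it with an encoding of integer vectors by linearly many bits, whose analysis resembles that of multiple-choice hashing [12]. Pooling random bits among samplers is the idea of [7], and tower-like growth of parameters is standard in parallel algorithms [15].

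The gain is asymptotic, and it requires a batch of size polynomial in $d$. Our constants are large, and we claim no improvement for small batches or for local running time.

Section 2 sets up the model and the tools. Section 3 proves the general theorem, which covers coins, and Section 4 applies it to noise. Section 5 gives lower bounds.

## 2 Cryptographic and Algebraic Tools

**Model of Computation.** Let $F=\mathrm{GF}(q)$, with $q$ prime. Logarithms are to base 2, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to at most 1. The participants hold elements of $F$ *in shares* and have three *operations*: create a uniformly random element in shares, multiply two elements in shares, and open an element. Affine combinations with public coefficients are free, and the coefficients may depend on values opened earlier. The *cost* of a protocol is its number of operations. A *round* is a batch of operations performed in parallel. The *transcript* is the list of opened values.

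Suppose that $q$ exceeds the number of participants, that fewer than a third of them are Byzantine, and that secure channels and broadcast are available. Then each round can be implemented with perfect security in a constant number of communication rounds [4, 1]. The adversary learns only the transcript and cannot influence the outputs. We therefore argue only about the three operations.

**Definition 1.** *A protocol* generates *a distribution $\mathcal D$ with* error $\eta$ *if the pair (transcript, output in shares) is within statistical distance $\eta$ of the pair (transcript, independent sample of $\mathcal D$). Integers are represented modulo $q$.*

A *sampler* of *width* $w\ge0$ reads unbiased bits one at a time from an infinite stream. It halts after some number $\tau\ge1$ of bits, and outputs an integer $h$ and a string $y\in\{0,1\}^w$. Its *$k$-step result* consists of the bit $[\tau\le k]$, the binary digits of $h+k$, and $y_1,\dots,y_k$. Here $y$ is padded with zeros, and the whole result is zero if $\tau>k$.

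**Definition 2.** *Let $c\ge1$. A sampler is* $c$-quick *if*

- (Q1) $\Pr[\tau>k]\le c2^{-k/c}$ *for all integers $k\ge0$;*
- (Q2) $|h|\le\tau$, *and $y_a=0$ for all $a>\tau$;*
- (Q3) *for every $k\ge1$, the bits of the $k$-step result are computed from the first $k$ bits of the stream by deterministic branching programs of total size at most $ck^c$.*

The programs are public. They may read an input bit many times, and may differ from one sampler to another.

### 2.1 Constant-Round Building Blocks

The techniques of this subsection are known [2, 6, 10, 20, 24, 27]. We recall them in a form that makes no errors even in small fields.

A *mask* is an unbiased bit in shares, or a uniformly random invertible matrix in shares together with its inverse. For $q=2$ a bit takes one operation. For odd $q$, draw $u$ and open $u^2$. If this is nonzero, output $(1+u/\sqrt{u^2})/2$, using a canonical square root. For a matrix, draw $R,R'$ and open $RR'$. If this is invertible, output $R$ and $R^{-1}=R'(RR')^{-1}$.

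Each attempt succeeds with probability at least $1/16$, and its success is public. Given the opened values, a mask is uniform. We generate all masks at the start and use each once. Section 3.4 accounts for the chance of a shortage.

**Lemma 1.** *Given masks, each task below takes $O(1)$ rounds, always gives the right answer in shares, and opens only values whose distribution does not depend on the input. The costs include $O(1)$ attempts per mask.*

1. *Over $\mathrm{GF}(q^\kappa)$, invert an invertible $K\times K$ matrix at cost $O(K^3\kappa^2)$, or compute all prefix products of $m$ nonzero elements at cost $O(m\kappa^2)$.*
2. *Evaluate a fixed logarithmic-space function on $N\ge2$ bits at cost $N^{O(1)}$.*
3. *Evaluate any public Boolean function of $\ell$ bits at cost $O(1)$, provided $2^\ell\le\frac14\log q$.*

*Proof.* (1) A multiplication in the extension field costs $\kappa^2$. To invert $X$, open $RX$ and output $(RX)^{-1}R$. For prefix products, take nonzero masks $u_1,\dots,u_m$, put $u_0=1$, and open $c_i=u_{i-1}^{-1}x_iu_i$. Then $x_1\cdots x_i=c_1\cdots c_i\,u_i^{-1}$. The opened values are independent and uniform among the invertible ones.

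(2) Each output bit has a branching program of polynomial size. Its adjacency matrix $X$ is strictly upper triangular, with entries affine in the input bits. The output is the (start, accept) entry of $(I-X)^{-1}$.

(3) Let $T=2^\ell$, let $\chi$ be the quadratic character of $F$, and write the truth table as signs $\sigma_0,\dots,\sigma_{T-1}$. Weil's bound states that $|\sum_a\chi(P(a))|\le(j-1)\sqrt q$ for a monic squarefree polynomial $P$ of degree $j\ge1$ [23, Theorem 5.41]. Hence
$$\sum_{a\in F}\ \prod_{x=0}^{T-1}\big(1+\sigma_x\chi(a+x)\big)\ \ge\ q-T2^{T-1}\sqrt q .$$
The terms in which some $a+x$ vanishes contribute at most $T2^{T-1}$. Since $T2^T\le4^T/2\le\sqrt q/2$, the other terms sum to at least $q/2$. So at least a $2^{-T-1}$ fraction of all $a$ satisfy $\chi(a+x)=\sigma_x$ for every $x$. Hard-wire one such $a$ and a nonresidue $\nu$.

Reading the input as an integer $x$ is a linear map. With a nonzero mask $u$ and a mask bit $\beta$, open $z=(a+x)u^2(1+(\nu-1)\beta)$. This value is uniform in $F\setminus\{0\}$, and $\sigma_x=\chi(z)(1-2\beta)$. □

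### 2.2 Routing by Linear Sketches

We next move a few secretly flagged items into consecutive slots and back. Moving public data will cost very little.

**Lemma 2.** *Let $2\le K\le m$, and let $f_1,\dots,f_m$ be bits in shares. In $O(1)$ rounds and at cost $O((m+K^4)\log^2m)$, we can compute the overflow bit $o=[\sum_if_i>K]$ and the bits $f'_i=(1-o)f_i$ in shares, and prepare for the two tasks below. Let $i_1<\dots<i_t$ be the indices with $f_i'=1$. Each task takes $O(1)$ rounds.*

- Gather: *map $x\in F^m$ to $(x_{i_1},\dots,x_{i_t},0,\dots,0)\in F^K$. The cost is $O(K^2\log^2m)$ if $x$ is public, and $m$ more if $x$ is in shares.*
- Scatter: *given $z\in F^K$ in shares and a public set $I\subseteq\{1,\dots,m\}$, compute $x_i$ for $i\in I$, where $x_{i_a}=z_a$ and $x_i=0$ when $f'_i=0$. The cost is $|I|+O(K^2\log^2m)$.*

*Values are opened only within Lemma 1.*

*Proof.* Let $E$ be the smallest extension of $F$ with more than $2m$ elements. Its degree is $O(\log m)$. Fix $\gamma\in E$ of multiplicative order at least $2m$, and an $F$-linear map $\pi:E\to F$ with $\pi(1)=1$.

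By Lemma 1, compute $g=\prod_i(1+(\gamma-1)f_i)=\gamma^{\sum_i f_i}$, and then $g,g^2,\dots,g^m$. The $m+1$ possible values of $g$ are distinct. By interpolation, every function of the integer $\sum_i f_i$ is now available for free. This gives $o$ and the dummy flags $f'_{m+j}=[j\le K-t]$ for $1\le j\le K$. Compute $f_1',\dots,f_m'$. Exactly $K$ of the $m+K$ flags are set, at positions $i_1<\dots<i_K$. Another prefix product gives $g_i=\gamma^{f'_1+\dots+f'_i}$ for all $i\le m+K$.

Let $v_i=(1,\gamma^i,\dots,\gamma^{i(K-1)})^{\mathsf T}$, and let $V$ be the invertible Vandermonde matrix with columns $v_{i_1},\dots,v_{i_K}$. We want $V^{-1}$ in shares. Once the products $f'_ig_i$ are computed, the matrices
$$H=\sum_if'_i\,v_iv_i^{\mathsf T}=VV^{\mathsf T},\qquad H'=\sum_if_i'g_i\,v_iv_i^{\mathsf T}=VDV^{\mathsf T}$$
are free, where $D=\mathrm{diag}(\gamma,\dots,\gamma^K)$.

For each $j$ with $K<j\le2K$, the matrix $H'-\gamma^jH=V(D-\gamma^jI)V^{\mathsf T}$ is invertible. Invert it, and multiply on the left by the first row of $H$. That row is $\mathbf 1^{\mathsf T}V^{\mathsf T}$, because the first row of $V$ consists of ones. The result is
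$$\mathbf 1^{\mathsf T}(D-\gamma^jI)^{-1}V^{-1}=\sum_{a=1}^K\frac{\text{row }a\text{ of }V^{-1}}{\gamma^a-\gamma^j}.$$
The coefficients $1/(\gamma^a-\gamma^j)$ form a public Cauchy matrix, which is invertible. So a free linear map recovers $V^{-1}$. The $K$ inversions cost $O(K^4\log^2m)$, and the steps before them cost $O(m\log^2m)$.

To gather, compute $V^{-1}\sum_{i\le m}f_i'x_iv_i$. The sum is free if $x$ is public, and takes $m$ multiplications otherwise. To scatter, compute the row vector $u=z^{\mathsf T}V^{-1}$. Since $uv_{i_a}=z_a$, we have $x_i=f'_i\,\pi(uv_i)$, which takes one multiplication in $F$ for each $i\in I$. □

### 2.3 Integers from Bits

Lemma 1(3) produces bits, whereas noise is integer-valued. Writing each integer in binary would charge every sample for the largest value it might take. Instead we read all the integers off one short walk.

**Lemma 3.** *For every $\theta\ge1$ there is an integer $L$ with the following property. For every $b$ there are locations $\lambda(i,j)\in\{1,\dots,2Lb\}$, for $i\le b$ and $j\le9$, such that whenever $h\in\mathbb Z^b$ satisfies $\sum_i(1+|h_i|)^2\le\theta b$, there are indices $j_1,\dots,j_b$ and a walk $0=Z(0),Z(1),\dots,Z(2Lb)$ with steps in $\{-1,0,1\}$ for which*
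$$h_i=Z(\lambda(i,j_i))\qquad(1\le i\le b).$$

*Proof.* Choose the locations independently and uniformly among the integers in $(Lb,2Lb]$. Consider a set $S$ of $s\ge1$ indices, with positive integer radii $\rho_i$ satisfying $\sum_{i\in S}\rho_i^2\le\theta b$. By Cauchy–Schwarz, $\sum_{i\in S}\rho_i\le\sqrt{\theta bs}$. Place a closed interval of radius $\rho_i$ around each location of each $i\in S$. Call $(S,\rho)$ *stuck* if each of these $9s$ intervals meets another.

Reveal the intervals in order of nonincreasing radius, and call an interval *late* if it meets an earlier one. The intervals that are not late are pairwise disjoint. If $(S,\rho)$ is stuck, each of them meets a late interval no longer than itself. An interval can meet at most two disjoint intervals that are at least as long as it is. So at least $3s$ intervals are late.

Given the earlier intervals, the next one is late with probability at most
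$$\frac{9\sum_{i\in S}(4\rho_i+1)}{Lb}\le\frac{45\sqrt\theta}{L}\sqrt{\frac sb}.$$
Thus $(S,\rho)$ is stuck with probability at most $2^{9s}(45\sqrt\theta/L)^{3s}(s/b)^{3s/2}$. The number of pairs $(S,\rho)$ with $|S|=s$ is at most
$$\binom bs\binom{\lfloor\sqrt{\theta bs}\rfloor}{s}\le(e^2\sqrt\theta)^s(b/s)^{3s/2}.$$
For a large enough $L\ge\sqrt\theta$, the product of these two bounds is at most $3^{-s}$. Summing over $s$, we can fix locations for which no pair is stuck.

Given $h$, put $\rho_i=1+|h_i|$ and start with $S=\{1,\dots,b\}$. Some interval meets no other, say the one around $\lambda(i,j)$. Set $j_i=j$, remove $i$ from $S$, and repeat. The chosen intervals are pairwise disjoint and lie to the right of 0. The required walk is
$$Z(x)=\sum_i\mathrm{sign}(h_i)\max\big(0,\ |h_i|-|x-\lambda(i,j_i)|\big).\qquad\square$$

Write each step of the walk as a difference of two bits. Every $Z(x)$ is then linear in these $4Lb$ bits. Given also the $9b$ *selector* bits $[j=j_i]$, we obtain all the values $h_i=\sum_j[j=j_i]\,Z(\lambda(i,j))$ in one round of $9b$ multiplications.

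## 3 Generating Biased Coins and Other Quick Samples

A coin of bias $p=0.p_1p_2\ldots$ has a simple sampler: read up to the first 1, and output $h=p_\tau$. This sampler has width 0 and is $c$-quick for an absolute constant $c$. It reads two bits on average, but stopping early in public would reveal the coin. The next theorem shows that a large batch can be run in secret at close to its average cost.

**Theorem 1.** *For every $c$ there is a constant $C$ such that the following holds. Let $q$ be prime, let $d\ge2$ be an integer, and let $r$ be as in (1). Independent outputs of any $n$ $c$-quick samplers, of widths $w_1,\dots,w_n$, can be generated with error $n2^{-d}$, in at most $Cr$ rounds, at cost at most*
$$Cr\sum_{i=1}^n(1+w_i)+d^C.$$

The proof occupies the rest of this section. All constants may depend on $c$. By (Q1), we can fix an integer $\mu$ such that $\mathbb E[\tau^2]\le\mu-1$ for every $c$-quick sampler. In Section 3.3 we choose a constant $\alpha\le1/6$. A sufficiently large constant $b_0$ is chosen last.

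### 3.1 Blocks and Streams

We use the term *sampling bits* for the unbiased bits drawn for the samplers, as opposed to the masks used in Lemma 1. The *prefix* of a sampler is the string of sampling bits assigned to it so far.

Imagine the sampling bits revealed one at a time, level by level. In our construction each bit is either appended to one prefix or discarded, and the earlier bits determine where it goes. We may therefore suppose that the samplers have independent infinite streams, fixed in advance, and that each appended bit is the next bit of the relevant stream. From now on, $\tau_i$ and the *true output* of sampler $i$ refer to these streams.

At each level the samplers are divided into *blocks* of a common size $B\ge b_0$. The state of a block is held in shares. It consists of a bit string called the *record*, a bit called the *flag*, and $1+w_i$ *registers* for each sampler $i$. We maintain three properties.

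- (B1) The record has at most $(2\mu+4)B$ bits. One fixed logarithmic-space machine extracts every prefix from the record and the public size parameters.
- (B2) If the flag is 0, the registers hold the true outputs.
- (B3) The state is a function of the sampling bits drawn for this block alone, and the flag is 1 with probability at most $2^{-B^\alpha}$.

In particular, the flags of different blocks at one level are independent.

### 3.2 The First Level

Let $b$ be the largest integer with $2^{\mu b}\le\frac14\log\min(q,d)$. If this is less than $b_0$, take $b=b_0$.

For a block of $b$ samplers, draw a *tape* of $\mu b$ sampling bits. Consider running the samplers in order on this tape, each starting where the previous one halted. The prefix of a sampler is the piece that it reads, which may be incomplete or empty. The record consists of the tape and one marker bit per position, saying whether a sampler halts there. It has $2\mu b$ bits and satisfies (B1).

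The flag is 0 exactly when all the samplers halt on the tape and $\sum_i\tau_i^2\le\mu b$. In terms of the streams, the second condition implies the first. Apply (Q1), and Hoeffding's inequality for the variables $\min(\tau_i,b^{1/5})^2$, to get
$$\Pr\Big[\sum_i\tau_i^2>\mu b\Big]\le bc\,2^{-\lfloor b^{1/5}\rfloor/c}+\exp(-2b^{1/5})\le2^{-b^\alpha}.$$
The last step holds for $b\ge b_0$, and gives (B3).

If the flag is 0, then $\sum_i(1+|h_i|)^2\le4\mu b$ by (Q2). For each such tape, fix a walk and selectors as in Lemma 3, with $\theta=4\mu$. For the other tapes, set the steps, selectors and output strings to zero. The markers, flag, output strings, steps and selectors are then $O(\sum_i(1+w_i))$ public Boolean functions of the tape.

We evaluate these functions in parallel, at cost $O(1)$ each. For $b>b_0$ we use Lemma 1(3), and for $b=b_0$ we use arithmetic circuits of constant size. Another $9b$ multiplications give the $h_i$, establishing (B2). The level takes $O(1)$ rounds and costs $O(1+w_i)$ for sampler $i$.

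### 3.3 From One Level to the Next

Suppose that (B1)–(B3) hold for blocks of size $B$. Let $m$ be an integer with
$$B^{1/\alpha}\le m\le2^{B^\alpha}, \tag{2}$$
and put $K=\lceil m^{2\alpha}\rceil$. Then $\log^2m\le B\le K\le m$. We merge each group of $m$ blocks into one block, as follows.

1. Apply Lemma 2 to the $m$ flags, with $K$ slots.
2. Gather the records, one coordinate at a time. Also gather the public descriptions of the samplers' $K$-step programs, padded to a common length. Gather the all-ones vector too, to mark the occupied slots.
3. In each slot, draw $K$ sampling bits for each of the $B$ samplers and append them to the prefixes. Compute each sampler's $K$-step result from the first $K$ bits of its new prefix. Unoccupied slots do the same computation on their all-zero input, and their sampling bits count as discarded.
4. Set the new flag to 1 if there was an overflow, or if some sampler in an occupied slot did not halt within $K$ bits. Otherwise set it to 0.
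5. Scatter the outputs, sending each coordinate only to the blocks that have a register for it. In block $i$, replace each register by $(1-f'_i)$ times its old value plus the scattered value. For registers $y_a$ with $a>K$, take the scattered value to be 0.
6. Form the new record from the $m$ old records, the $m$ old flags, and the $K^2B$ new sampling bits.

*Cost.* By (B1) and (Q3), the input to a slot has $K^{O(1)}$ bits. Extracting prefixes and evaluating branching programs given as input both take logarithmic space. We let the machine return zeros on malformed input. By Lemma 1(2), Steps 3 and 4 therefore cost $K^{O(1)}$.

Step 1 costs $O(mB)+K^{O(1)}$. Step 2 gathers $O(B)$ secret vectors and $K^{O(1)}$ public ones, so it has the same bound. Step 5 costs two multiplications per register, plus $K^{O(1)}$. The total for the group is
$$O\Big(\sum_i(1+w_i)\Big)+K^A,$$
where the sum runs over its $mB$ samplers. The integer $A\ge3$ depends only on $c$. It does not depend on $\alpha$, on $b_0$, or on the level.

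We now set $\alpha=1/(4A)$. For $b_0$ large, $K^A\le2^A\sqrt m\le m$. So this level also takes $O(1)$ rounds and costs $O(1+w_i)$ for sampler $i$.

*The record.* It gains $m+K^2B\le2m$ bits, which is at most $2/B$ per sampler. The block size at least doubles at each level, so the length never exceeds $2\mu+4$ bits per sampler.

To extract a prefix, first output the sampler's piece of the tape, and then go through the levels in order. At each level, check whether the sampler's block was flagged and its group had at most $K$ flags. If so, count the flags up to that block to find its slot, and output the sampler's $K$ bits from that slot. A constant number of counters suffices, whatever the number of levels. This proves (B1).

*The registers.* Suppose the new flag is 0. There was no overflow, so $f'=f$. Unflagged blocks keep their registers, which were correct. Each flagged block received a slot, where all its samplers halted within $K$ bits. By (Q2), Step 5 writes their true outputs. This proves (B2).

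*The flag.* The new state depends only on the sampling bits of the group. The old flags are independent, and by (2) each is 1 with probability at most $1/m$. So an overflow has probability at most $\binom m{K+1}m^{-K-1}\le2^{-K}$. Without an overflow, the new flag is 1 only if some $\tau_i$ exceeds $K$. Its probability of being 1 is therefore at most
$$2^{-K}+mBc\,2^{-K/c}\le2^{-(mB)^\alpha}.$$
The inequality holds for $b_0$ large, because $K\ge m^{2\alpha}$ while $mB\le m^{1+\alpha}$. This proves (B3).

### 3.4 Implementation Details: Levels, Masks and Error

Start with $B=b$. While $B^\alpha<d+1$, apply Section 3.3 with
$$m=\min\big(\lfloor2^{B^\alpha}\rfloor,\ (d+1)^{1/\alpha^2}\big).$$
Condition (2) holds, since $b_0$ is large and $B<(d+1)^{1/\alpha}$. The final block size is $d^{O(1)}$. At the outset we pad the batch with trivial samplers to a multiple of this size, which adds $d^{O(1)}$ to the cost.

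If the second term attains the minimum, the level is the last one. Otherwise the new block size is at least $2^{B^\alpha}$. In that case the quantity $Y=\alpha B^\alpha/2$ becomes at least $(\alpha/2)4^Y\ge2^Y$, so $\log^*Y$ increases by at least one. Initially $\log^*Y\ge\log^*\min(q,d)-O(1)$, by the choice of $b$. The process continues only while $Y<d$. Hence there are $O(r)$ levels.

All matrices have dimension $d^{O(1)}$, over extensions of degree $O(\log d)$. So there are $d^{O(1)}$ types of mask, and one attempt costs $d^{O(1)}$. We produce the sampling bits together with the mask bits. For a type that is needed $N$ times, make $A'(N+d)$ attempts in parallel, where $A'\ge32$ is a constant. By a Chernoff bound, fewer than $N$ succeed with probability at most $\exp(-A'd/128)$. For large $A'$, the chance of any shortage is at most $2^{-d-1}$, and in that event we stop and output zeros. The attempts multiply the cost by a constant and add $d^{O(1)}$. This gives the claimed rounds and cost.

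Suppose there is no shortage. Given the values opened while preparing masks, the sampling bits are uniform. By Lemma 1, they remain uniform given the whole transcript. We may thus take the streams to be independent of the transcript, choosing them afresh if there is a shortage. The true outputs then form an ideal sample that is independent of the transcript.

By (B2), the registers hold this sample unless there is a shortage or some final flag is 1. There are at most $n$ final blocks, so by (B3) the error is at most $2^{-d-1}+n2^{-d-1}\le n2^{-d}$. This completes the proof of Theorem 1. □

## 4 Generating Exponential, Gaussian and Binomial Noise

We consider three families of distributions on the integers, each given by $\Pr[x]\propto g(x)$:

- *exponential* (discrete Laplace) noise of scale $s>0$, with $g(x)=\exp(-|x|/s)$;
- *Gaussian* noise of scale $s>0$, with $g(x)=\exp(-x^2/2s^2)$;
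- *Binomial* noise from $2M$ coins, of scale $s=\sqrt M$, with $g(x)=\binom{2M}{M+x}/\binom{2M}M$.

A biased coin is assigned scale 1.

**Theorem 2.** *Let $q$ be prime, let $d\ge2$ be an integer, and let $r$ be as in (1). Let each of $\mathcal D_1,\dots,\mathcal D_n$ be a biased coin or a member of one of these families, with arbitrary public parameters and with scales $s_1,\dots,s_n$. Their product can be generated with error $n2^{-d}$ in $O(r)$ rounds, at cost*
$$O\Big(r\sum_{i=1}^n\log(2+s_i)\Big)+d^{O(1)}.$$
*All implied constants are absolute.*

The idea is that only a few leading bits of a sample usually need any work, after which the remaining bits are uniform. We find the leading bits by rejection sampling with lazy comparisons, in the style of Karney [21].

### 4.1 What the Three Distributions Share

Let $w=\max(0,\lceil\log s\rceil)$ and $W=2^w$. Thus $W\ge s$, and $W<2s$ unless $w=0$. For $h\in\mathbb Z$, *cell* $h$ consists of the integers $hW+u$ with $0\le u<W$. We use only the following properties of $g$.

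- (S1) $0\le g(x)\le2\cdot2^{-|x|/W}$ for all $x$, and $\sum_xg(x)\ge W/8$.
- (S2) $g$ is monotone on each cell.
- (S3) On cell $h$ we have $g(hW+u)=G_h(u/W)$, where $G_h$ is an entire function with real Taylor coefficients and $|G_h(z)|\le2^{8(|h|+2)^2}$ for $|z|\le2$.

Property (S2) is clear. For the Binomial distribution and $|x|\le M$,
$$g(x)=\prod_{t=1}^{|x|}\Big(1-\frac{2t-1}{M+t}\Big)\le\exp(-x^2/2M).$$
The upper bound in (S1) now follows in all three cases, since $e^{-v}$ and $e^{-v^2/2}$ are at most $2\cdot2^{-v}$ for $v\ge0$. For the lower bound, the first two families have $g\ge e^{-2}>1/8$ throughout cell 0. For the third, $\sum_x g(x)=4^M/\binom{2M}M\ge\sqrt M\ge W/2$.

If $w=0$, constant functions give (S3). Otherwise, take $\exp(\mp(h+z)W/s)$ for the first family, with the minus sign when $h\ge0$. For the second, take $\exp(-(h+z)^2W^2/2s^2)$. For the third, a telescoping product gives $g(x)=\prod_{t>M}(1-x^2/t^2)$. This extends $g$ to an entire function of modulus at most $\exp(|x|^2/M)$, and we take $G_h(z)=g((h+z)W)$. In each case $W<2s$ gives the required bound.

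### 4.2 A Quick Sampler for the Leading Bits

*One trial.* Read a sign bit, and then read up to the first 1. Let $t$ be the number of zeros before that 1. Put $h=t$ or $h=-1-t$ according to the sign, so that each choice has probability $2^{-t-2}$. On cell $h$ we have $|x|\ge tW$, so by (S1)
$$\phi(u)=2^{t-1}g(hW+u)\in[0,1].$$
An ideal trial draws $u$ uniformly from $\{0,\dots,W-1\}$ and $v$ uniformly from $[0,1)$. It accepts $x=hW+u$ if $v<\phi(u)$. Each $x$ is accepted with probability $g(x)/8W$. So a trial accepts with probability at least $1/64$, and repeating until acceptance gives exactly the desired distribution.

*Lazy comparison.* At step $j=1,2,\dots$ we read two bits. They are the $j$th most significant bit $u_j$ of $u$, which is ignored if $j>w$, and the $j$th bit of $v$. Let $v^{(j)}$ be $v$ truncated to $j$ bits.

Let $\phi^-\le\phi^+$ be the two values that $\phi$ takes at the least and the greatest $u$ consistent with the bits read. By (S2), $\phi(u)$ lies between them. We compute approximations $a^-,a^+$ to these values, within $2^{-j}$, as described below. Accept if $v^{(j)}+2\cdot2^{-j}\le a^-$, reject if $v^{(j)}-2^{-j}\ge a^+$, and otherwise continue. Either decision agrees with the ideal trial, whatever the unread bits are.

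If step $j$ does not decide, then $v$ is within $3\cdot2^{-j}$ of $[\phi^-,\phi^+]$. For $j\le w$, the gaps $\phi^+-\phi^-$ over the $2^j$ possible prefixes of $u$ sum to at most 1, by monotonicity. For $j>w$ the gap is zero. Hence, for every $h$, the trial is undecided after step $j$ with probability at most $7\cdot2^{-j}$.

*The output.* On accepting at step $j$, put $j'=\min(j,w)$ and output $h$ and
$$y=(1,u_1,1,u_2,\dots,1,u_{j'},0,\dots,0)\in\{0,1\}^{2w}.$$
The last trial alone read $t+2+2j$ bits, so (Q2) holds.

*The number of bits.* The length $\ell$ of one trial has an exponential tail with absolute constants. By Cauchy–Schwarz, for a small absolute $\zeta>0$,
$$\mathbb E\big[2^{\zeta\ell};\ \text{reject}\big]\le\Big(\tfrac{63}{64}\,\mathbb E[2^{2\zeta\ell}]\Big)^{1/2}\le\tfrac{255}{256}.$$
Summing a geometric series over the number of independent trials bounds $\mathbb E[2^{\zeta\tau}]$ by an absolute constant. Markov's inequality gives (Q1).

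*The programs.* Put $Q=9(t+3)^2$ and $N=2(j+Q)$. By (S3) and Cauchy's estimate, the $i$th Taylor coefficient of $2^{t-1}G_h$ has absolute value at most $2^{Q-i}$. In particular, the derivative of this function is at most $2^{Q+1}$ in absolute value on $[0,1]$.

To approximate the function at $z\in[0,1]$, round $z$ down to $N$ binary places, truncate the series after degree $N$, and round the coefficients to $N$ places. Then evaluate exactly. The error is at most
$$2^{Q+1-N}+2^{Q-N}+(N+1)2^{-N}\le2^{-j}.$$
Do this at the two extreme values of $u/W$, and let $a^-$ and $a^+$ be the smaller and the larger result.

For fixed $h$ and $j$ with $t,j\le k$, the decision at step $j$ is thus obtained from $2j$ bits by iterated multiplication, iterated addition and comparison of $k^{O(1)}$ numbers of $k^{O(1)}$ bits. These bounds do not depend on $w$. The three operations have polynomial-size circuits of logarithmic depth [3], so the decision has a branching program of size $k^{O(1)}$.

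Take a copy of this program for every choice of $h$, $j$ and the starting position of the current trial, and link the copies as the sampler prescribes. On acceptance, any output bit can be read off from the input. This computes the $k$-step result in size $k^{O(1)}$, which proves (Q3). The sampler is therefore $c$-quick for an absolute constant $c$.

*Proof of Theorem 2.* Apply Theorem 1 to these samplers and to the coin samplers. Their widths are $O(\log(2+s_i))$. Given everything a sampler has read, the unread bits of the accepted $u$ are uniform. So with fresh unbiased bits $\beta_1,\dots,\beta_w$, prepared along with the masks, the value
$$x=hW+\sum_{a=1}^w2^{w-a}\big(y_{2a}+(1-y_{2a-1})\beta_a\big)$$
has exactly the desired distribution when $(h,y)$ is the true output. This takes one more round and $O(w)$ operations, and it does not increase the error. □

## 5 Lower Bounds

### 5.1 Why Circuits Do Not Suffice

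Consider a Boolean circuit of fan-in two that turns unbiased bits into $n$ coins, within statistical distance $\eta\le1/6$. At depth $\Delta$ an output depends on at most $2^\Delta$ inputs, so its bias is a multiple of $2^{-2^\Delta}$. A coin of bias $1/3$ therefore needs depth at least $\log\log(1/(3\eta))$.

Next let the $n$ biases range over the multiples of $3\eta$. Different choices need different circuits, and there are only $2^{O(S\log S)}$ circuits with $S\ge n$ gates. So some choice requires $S\log S=\Omega(n\log(1/\eta))$. For $\eta=n2^{-d}$ and $n$ polynomial in $d$, this is $\Omega(d/\log d)$ gates per coin.

### 5.2 The Number of Operations

The second part of the next theorem adapts Strassen's degree method [25] to protocols that open values.

**Theorem 3.** *Suppose a protocol generates a product $\mathcal D_1\times\dots\times\mathcal D_n$ on $F^n$ with error at most $1/4$. Suppose it always has cost at most $T$ and uses at most $M$ multiplications.*

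1. *If no $\mathcal D_i$ gives a value probability more than $2/3$, then $T\ge n$.*
2. *Let $H_\infty$ be the min-entropy of the product. Suppose that $S=S_1\times\dots\times S_n$ has probability at least $3/4$, where every $|S_i|\le\Lambda$. Then $M\ge\min(H_\infty,\log(q/\Lambda))-2$.*

*Proof.* (1) Given the transcript, the outputs are affine functions of at most $T$ values. If $T<n$, they lie in a hyperplane determined by the transcript. An independent sample lies in that hyperplane with probability at most $2/3$, so the error is at least $1/3$.

(2) We work over the algebraic closure of $F$. Bézout's inequality [17] states that the components of the intersection of an irreducible variety $X$ with a hypersurface of degree $j$ have total degree at most $j\deg X$. Slicing along a nonconstant coordinate, and using induction, shows that $X$ has at most $\deg(X)q^{\dim X}$ points over $F$.

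For each partial transcript we keep a family of irreducible varieties, whose coordinates are the values produced so far. The family covers all runs with that transcript. If $\nu$ random elements and $\xi$ products have been produced, give $X$ the weight $\deg(X)q^{\dim X-\nu}2^{-\xi}$. We start with a single point, of weight 1.

- A random element replaces $X$ by its product with a line.
- A multiplication replaces $X$ by the graph of a quadratic function on $X$. This keeps the dimension and at most doubles the degree.
- An opening intersects $X$ with each of $q$ parallel hyperplanes, one for each new transcript. Either the opened function is constant on $X$, and $X$ survives at most once, or every intersection has smaller dimension and total degree at most $\deg X$.

So the total weight, over all transcripts, stays at most 1. Also, each final transcript has at most $2^M$ varieties.

For each final transcript, list the outputs of those varieties on which the output is constant. On any other variety $X$, some output coordinate is nonconstant, so at most $\Lambda\deg(X)q^{\dim X-1}$ points have output in $S$. Each run has probability $q^{-\nu}$. Hence the real output lies in $S$ but off the list with probability at most $2^M\Lambda/q$. An independent sample does so with probability at least $3/4-2^{M-H_\infty}$. It follows that $1/2\le2^M(\Lambda/q+2^{-H_\infty})$, which gives the claim. □

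Part 1 shows that constant cost per coin is optimal for biases in $[1/3,2/3]$. Now fix distributions as in Theorem 2, with every value having probability below $2/3$, and let $q$ grow. By (S1), a noise value has probability at most $16/W$, and at most $32/W$ after reduction modulo a large $q$. Thus $H_\infty\ge\sum_i\log(2+s_i)-O(n)$. For all sufficiently large $q$, the two parts together give $T=\Omega(\sum_i\log(2+s_i))$. This matches Theorem 2 apart from its additive term.

## 6 Summary of Results

In a batch of polynomial size, and over a prime field with at least $\log\log d$ elements, the precision $d$ affects neither the number of rounds nor the amortized number of secure operations needed to generate noise. A coin of any public bias costs $O(1)$ operations, and an exponential, Gaussian or Binomial sample of scale $s$ costs $O(\log(2+s))$. The parameters may differ from sample to sample, so each query in a batch can have its own privacy level.

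We have not determined the best additive term in $d$. We also do not know whether the factor $\log^*d$ is needed over fields of constant size.
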